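\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,mathpazo}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem*{formal}{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Averaging First Gives a Short Proof that Relative Encodings\\
Length-Generalize and Absolute Encodings Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a Transformer trained on short inputs works on longer ones depends heavily on how it represents position. Sabbaghi, Pappas, Hassani and Goel made this precise for one layer of linear attention: absolute positional encodings fail on unseen positions, they still fail after augmentation by shifts, and relative encodings succeed. We give a simpler proof of their theorem. We average over the data before taking any derivative, which turns each training loss into an explicit sum of squares. The three conclusions then have three visible causes: a missing variable, a radial potential, and a rank-one target. The same formulas let us supply two steps that the original proof leaves out, namely the augmentation bound for training windows longer than one token and the simultaneous training of all parameters of the relative model.
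\end{abstract}

\section{Introduction}
Transformers often fit a structured task at the lengths seen in training and then fail at greater lengths. The positional encoding is a major factor in this failure of \emph{length generalization} \cite{kazemnejad}. On integer addition, for example, relative positional encoding (RPE) \cite{shaw} extrapolates where absolute positional encoding (APE) does not \cite{jelassi}.

Sabbaghi, Pappas, Hassani and Goel \cite[Proposition 5.1]{sphg} explain the gap on a translation-symmetric regression task with $n$ positions and embedding dimension $d$. With APE, the trained model predicts zero at unseen positions. With APE and shifted copies of the data, its test loss is $\Omega(n/d)$. With RPE, its test loss is zero. Their proof differentiates the loss of a single sample, tracks the window boundaries with indicator functions, and averages afterwards. For augmentation it goes on to derive a coupled system of differential equations for the inner products of the positional vectors, reduce it by symmetry, and solve one case.

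We reverse the order of averaging and differentiating. One identity, \eqref{eq:identity} below, replaces all the sample-gradient calculations and has the following consequences.

\medskip
\noindent\textbf{(F1) APE fails because unseen vectors are missing from the loss.} Only weight decay acts on them. This is the argument of \cite{sphg}, which now needs no calculation.

\medskip
\noindent\textbf{(F2) Augmentation fails because training cannot erase the initial correlations.} The case solved in \cite{sphg} has a window of one token and a target with no dependence on neighbors. There the loss depends only on the lengths of the positional vectors, so their angles never change. This argument needs no coupled system, symmetry lemma or symmetric initialization. The bound $\Omega(n/d)$ is stated in \cite{sphg} for general windows and targets, so we prove that as well.

\medskip
\noindent\textbf{(F3) RPE succeeds because every nonzero stationary point generalizes.} With weight decay $\epsilon$, each has test loss at most $\epsilon^2$, and gradient descent reaches one from almost every start. The original proof shows that the value vector aligns in the limit and then treats it as fixed. That two-stage argument takes two lines from our formula, but our proof does not need to fix anything.

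\paragraph{Related Work.} The theorem and its setting are from \cite{sphg}, whose proof is the only earlier one we know. Chen et al.\ \cite{chen} describe the implicit bias of position-only linear attention with APE and RPE on Boolean inputs. Singh, Mishra and Raut \cite{singh} use the missing-variable argument for softmax attention and contrast it with rotary encodings. Han, Chai and Wang \cite{han} ask which attention patterns an encoding can realize at greater lengths. These results concern other models.

Our tools are classical. The exponential formula for gradient flow with commuting measurements appears in Gunasekar et al.\ \cite{gunasekar}, and the inequality between trace and rank that we use underlies Welch's bound \cite{welch}. The persistence of a circulant Gram matrix was observed in \cite{sphg}. Balance between two factors is a familiar feature of matrix factorization \cite{du}. Our treatment of the saddle point follows the plan of Lee et al.\ \cite{lee}, with the standard invariant-cone argument in place of the stable manifold theorem. We prove what we need of each.

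\section{Preliminaries: Positional Encodings in Linear Attention}
As in \cite{sphg}, positions lie on a ring $\Z_n$, with $n\ge3$. For $k\in\Z_n$, we write $|k|$ for its distance from $0$.

\paragraph{Linear Attention model.} Factored linear attention sends tokens $x_r\in\R^d$ to the predictions
\[
\hat y_i=\sum_{r\in\Z_n}A_{ir}\ip{v}{x_r}.
\]
Here $v\in\R^d$ is the value vector, and the matrix $A$ is built from positional vectors $p_k\in\R^d$.

\paragraph{Absolute Positional Encoding (APE).} Take $A_{ir}=\ip{p_i}{p_r}$. Following \cite{sphg}, the model is given the correct value vector, $v=\theta$ in the task below, and the $p_i$ are trained.

\paragraph{Relative Positional Encoding (RPE).} Take $A_{ir}=a_{i-r}$, where $a_k=\ip{p_k}{u}$ for a fixed unit vector $u$. Following \cite[Appendix D.3]{sphg}, both $a\in\R^n$ and $v$ are trained, and both are subject to weight decay.

\section{Theoretical Results}

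\paragraph{Task description.} Fix a unit vector $\theta\in\R^d$ and constants $\alpha,\beta$, not both zero. The labels are
\[
y_i=\sum_r c_{i-r}\ip{\theta}{x_r},\qquad c_0=\alpha,\quad c_{\pm1}=\beta,\quad c_k=0\ \text{ for }|k|>1 .
\]
An input \emph{on} $S\subseteq\Z_n$ has independent $\mathcal N(0,I_d)$ tokens in $S$ and zeros elsewhere. The training loss is $\sum_{i\in S}\E(\hat y_i-y_i)^2$ for an input on the window $S=[n_1]=\{1,\dots,n_1\}$, where $n_1\le n$. The augmented loss is the sum of these losses over all $n$ translates of the window. The test loss $\cE_i$ is $\E(\hat y_i-y_i)^2$ for an input on all of $\Z_n$.

\paragraph{The loss in closed form.} The error $\hat y_i-y_i=\sum_{r\in S}\ip{A_{ir}v-c_{i-r}\theta}{x_r}$ is a sum of independent centered terms, so
\begin{equation}\label{eq:identity}
\E(\hat y_i-y_i)^2=\sum_{r\in S}\|A_{ir}v-c_{i-r}\theta\|^2 .
\end{equation}
Let $w_k$ count the pairs in $[n_1]^2$ with difference $k$ in $\Z_n$. Thus $w_0=n_1$, $w_k=w_{-k}\le n_1$, and $w_k\ge1$ exactly when $|k|<n_1$. Positions $i$ and $r$ lie together in $w_{i-r}$ translates of the window. The three training losses are therefore
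\begin{align}
L_{\rm APE}&=\sum_{i,r\in[n_1]}\big(\ip{p_i}{p_r}-c_{i-r}\big)^2,\label{eq:ape}\\
L_{\rm aug}&=\sum_{i,r\in\Z_n}w_{i-r}\big(\ip{p_i}{p_r}-c_{i-r}\big)^2,\label{eq:aug}\\
L_{\rm RPE}&=\sum_{k\in\Z_n}w_k\,\|a_kv-c_k\theta\|^2.\label{eq:rpe}
\end{align}

\paragraph{Training.} Write $\phi$ for the trained parameters and $F=L+\epsilon\|\phi\|^2$ for the loss with weight decay. As in \cite{sphg}, we run gradient descent $\phi\mapsto\phi-\eta\nabla F(\phi)$ for \eqref{eq:ape} and \eqref{eq:rpe}, and gradient flow $\dot\phi=-\nabla F(\phi)$ for \eqref{eq:aug}. \emph{Infinitesimal} weight decay means that time tends to infinity and then $\epsilon\downarrow0$.

Gradient descent starts in an arbitrary fixed ball $B$. For $\epsilon>0$ the set $\{F\le\sup_BF\}$ is compact. On it, Taylor's theorem gives $F(\phi-\eta\nabla F(\phi))\le F(\phi)-\frac\eta2\|\nabla F(\phi)\|^2$ for all sufficiently small $\eta$. Iterating and summing this inequality shows that, for such $\eta$,
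\begin{equation}\label{eq:descent}
\text{the iterates are bounded and their gradients tend to }0 .
\end{equation}

\begin{proposition}[informal; {\cite[Proposition 5.1]{sphg}}]\label{main}
Training with infinitesimal weight decay has these outcomes.
\begin{itemize}
\item (APE) At each position outside $[n_1]$, the positional vector vanishes and the test loss is $\alpha^2+2\beta^2$.
\item (APE with augmentation) The test loss is $\Omega(n/d)$ at every position. If $n_1=1$ and $\beta=0$, then $\|p_i\|^2=\alpha$ and no $|\ip{p_i}{p_j}|$ ends smaller than it began.
\item (RPE) The vector $v$ is parallel to $\theta$, $\ip{v}{\theta}a_k=c_k$ for every $k$, and the test loss is zero.
\end{itemize}
\end{proposition}

The reasons can be seen in the three losses. Formula \eqref{eq:ape} omits the unseen vectors. For $n_1=1$, formula \eqref{eq:aug} involves only their lengths. For a longer window and a translation-invariant start, training adjusts only $n_1$ numbers, which cannot cancel order $n$ initial correlations. Formula \eqref{eq:rpe} fits the rank-one matrix $av^\top$ to $c\theta^\top$ and sees every nonzero row of that target. Appendix~\ref{app} gives the formal statements and their proofs.

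\section{Conclusion}
The separation between absolute and relative encodings in \cite{sphg} follows from the closed form of the population loss, and no coupled system has to be solved. The proof uses only that the tokens are independent and centered with identity covariance. For windows longer than one token, our augmentation bound keeps the translation-invariant initialization of \cite{sphg}. Extending it to independent random vectors, which we handle when $n_1=1$, is a natural next question.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{main}: APE}

\begin{formal}[Formal version, first part]
For $\epsilon>0$ and sufficiently small $\eta$, gradient descent for \eqref{eq:ape} gives $p_i\to0$ and $\cE_i\to\alpha^2+2\beta^2$ for every $i\notin[n_1]$.
\end{formal}

\begin{proof}
The vector $p_i$ does not occur in \eqref{eq:ape}, so each step multiplies it by $1-2\eta\epsilon$. All the vectors stay bounded by \eqref{eq:descent}. Hence $A_{ir}\to0$ for every $r$, and \eqref{eq:identity} gives $\cE_i\to\sum_kc_k^2$.
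\end{proof}

\subsection{Proof of Proposition~\ref{main}: APE + Augmentation}

The proof in \cite[Appendix D.2]{sphg} starts from vectors of unit scale and squared length below $\alpha$, whose inner products are translation invariant and of size $\Theta(1/\sqrt d)$. With a constant $K>0$, we write these assumptions as
\begin{equation}\label{eq:init}
A(0)\text{ is circulant},\qquad \frac1K\le A_{ii}(0)\le\alpha,\qquad
\frac1{K\sqrt d}\le|A_{ij}(0)|\le\frac K{\sqrt d}\quad(i\ne j).
\end{equation}
Part (a) below contains the case proved there, and part (b) is the general bound stated there. The flow exists for all time, since $F$ is nonincreasing along it and has compact sublevel sets.

\begin{formal}[Formal version, second part]
Let $\alpha>0$ and run gradient flow for \eqref{eq:aug}.
\begin{enumerate}
\item[(a)] Let $n_1=1$ and $\beta=0$. Start from any nonzero vectors, with unit directions $\hat p_i$. With infinitesimal weight decay, $p_i\to\sqrt\alpha\,\hat p_i$, and so
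\[
\ip{p_i}{p_j}\to\alpha\ip{\hat p_i}{\hat p_j},\qquad
\cE_i\to\alpha^2\sum_{j\ne i}\ip{\hat p_i}{\hat p_j}^2 .
\]
If all $A_{ii}(0)\le\alpha$, then no $|A_{ij}|$ ends smaller than it began. The limiting test loss is at least $(n-1)/(K^2d)$ under \eqref{eq:init}, and has mean $\alpha^2(n-1)/d$ for independent isotropic Gaussian initial vectors.
\item[(b)] For any $n_1$, $\beta$ and $K$ there is $\gamma=\gamma(n_1,\alpha,\beta,K)>0$ with the following property. If $n,d\ge1/\gamma$, $0\le\epsilon\le\gamma$ and \eqref{eq:init} holds, then $\cE_i\ge\gamma n/d$ at every position and at every time.
\end{enumerate}
\end{formal}

\begin{proof}[Proof of (a)]
Here $F=\sum_i\big[(\|p_i\|^2-\alpha)^2+\epsilon\|p_i\|^2\big]$, so
\[
\dot p_i=4\big(\alpha-\epsilon/2-\|p_i\|^2\big)\,p_i .
\]
For $\epsilon<2\alpha$, each $p_i$ keeps its direction while its squared length tends to $\alpha-\epsilon/2$. Let $\epsilon\downarrow0$ and apply \eqref{eq:identity}. The remaining claims follow from $A_{ij}(0)=\|p_i(0)\|\,\|p_j(0)\|\ip{\hat p_i}{\hat p_j}$ and, for independent uniform directions, $\E\ip{\hat p_i}{\hat p_j}^2=1/d$.
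\end{proof}

\begin{proof}[Proof of (b)]
Let $P$ have rows $p_i$, so that $A=PP^\top$. By \eqref{eq:aug}, $\dot P=-4RP$, where $R_{ir}=w_{i-r}(A_{ir}-c_{i-r})+\frac\epsilon2\mathbf 1_{i=r}$. Hence $\dot A=-4(RA+AR)$. The right side is a symmetric circulant whenever $A$ is, so $A$ remains one.

Symmetric circulants are diagonal in the Fourier basis. The eigenvalues of $A$ are $\lambda(\omega)=\sum_kA_{k0}\cos k\omega$ for $\omega\in\Gamma=\frac{2\pi}n\Z_n$, and those of $R$ are the values of a cosine polynomial $\rho$ of degree less than $n_1$. The equation becomes $\dot\lambda=-8\rho\lambda$. Put $\sigma=A_{00}(0)$ and write the initial spectrum as $\sigma(1+\xi)\ge0$. Then at every time
\begin{equation}\label{eq:spectrum}
\lambda=(1+\xi)e^{q},\qquad q=\log\sigma-8\int_0^t\rho\quad\text{a cosine polynomial of degree less than }n_1 .
\end{equation}
By \eqref{eq:init}, $\xi$ has mean zero and its other $n-1$ Fourier coefficients have size $\Theta(1/\sqrt d)$. Put $\tau(\omega)=\alpha+2\beta\cos\omega$ and $\|f\|_2^2=\frac1n\sum_{\omega\in\Gamma}f(\omega)^2$. Parseval's identity and \eqref{eq:identity} give
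\[
\|\xi\|_2^2=\Theta(n/d),\qquad \cE_i=\|\lambda-\tau\|_2^2 .
\]
If (b) is false, there is a sequence of instances and times with $n,d\to\infty$, $\epsilon\to0$ and $\|\lambda-\tau\|_2=o(\sqrt{n/d})$. After passing to a subsequence, one of two cases holds.

\medskip
\noindent\textbf{Case 1: $n/d\to\infty$.} At most $d$ eigenvalues of $A$ are nonzero. By Cauchy--Schwarz,
\[
|A_{k0}|\le A_{00}=\frac1n\sum_{\omega\in\Gamma}\lambda(\omega)\le\sqrt{d/n}\,\|\lambda\|_2\to0 .
\]
Now $F/n=\sum_{|k|<n_1}w_k(A_{k0}-c_k)^2+\epsilon A_{00}$, and the off-diagonal entries were also $o(1)$ at time $0$. So $F/n$ has increased by $n_1\big(\alpha^2-(\alpha-\sigma)^2\big)+o(1)\ge n_1\alpha/K+o(1)$. This is impossible along a gradient flow.

\medskip
\noindent\textbf{Case 2: $n/d$ is bounded.} Then $\|\lambda-\tau\|_2\to0$. Let $\mu$ be the probability measure with mass $(1+\xi(\omega))/n$ at each $\omega\in\Gamma$. Its Fourier coefficient at each fixed nonzero integer tends to $0$. Since trigonometric polynomials are dense in the continuous functions, $\mu$ tends weakly to the uniform measure on the circle (Weyl's criterion). Thus, for every arc $J$,
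\begin{equation}\label{eq:arcs}
\mu(J)\to\frac{|J|}{2\pi},\qquad
\int_Je^q\,d\mu=\frac1n\sum_{\omega\in\Gamma\cap J}\lambda(\omega)\to\frac1{2\pi}\int_J\tau .
\end{equation}

The polynomials $q$ are uniformly bounded. Otherwise, along a subsequence, $\|q\|_\infty\to\infty$ and $q/\|q\|_\infty$ tends uniformly to a nonzero cosine polynomial. On a closed arc where neither this polynomial nor $\tau$ vanishes, $e^q$ would tend uniformly to $0$ or to $\infty$, contradicting \eqref{eq:arcs}.

So along a subsequence $q\to q_*$ uniformly, and \eqref{eq:arcs} gives $e^{q_*}=\tau$. Differentiating, $q_*'\tau=\tau'$. If $\beta\ne0$, then $q_*$ is not constant, so the left side has trigonometric degree at least $2$ while the right side has degree $1$. Hence $\beta=0$, and $h=\log\alpha-q\to0$ uniformly. By \eqref{eq:spectrum},
\[
\|\xi-(e^h-1)\|_2=\|e^{-q}(\lambda-\alpha)\|_2=o(\|\xi\|_2).
\]
Since $h=(1+o(1))(e^h-1)$ uniformly, it follows that $\|\xi-h\|_2=o(\|\xi\|_2)$. But subtracting $h$ changes at most $2n_1-1$ Fourier coefficients of $\xi$, so $\|\xi-h\|_2^2=\Omega(n/d)$. This is a contradiction.
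\end{proof}

\noindent\textit{Remark.} Some assumption on the start is necessary. If $\beta=0$, $d\ge n$ and $A(0)=\sigma I$ with $\sigma>0$, then $A$ stays scalar and tends to $(\alpha-\epsilon/(2n_1))I$, which generalizes as $\epsilon\downarrow0$. Also, the informal claim in \cite{sphg} that \emph{all} inner products are large can hold only for $n_1=1$. For $\beta=\epsilon=0$, a stationary point with $\|p_i\|^2=\alpha$ satisfies $0=\ip{p_i}{\nabla_{p_i}F}=4\sum_{r\ne i}w_{i-r}A_{ir}^2$, so neighboring vectors are orthogonal once $n_1\ge2$.

\subsection{Proof of Proposition~\ref{main}: RPE}

If $n_1=1$, then $\beta$ does not occur in the training loss and cannot be learned. We therefore assume that $n_1\ge2$ or $\beta=0$, so that $w_k\ge1$ whenever $c_k\ne0$. Define $b\in\R^n$ by $b_k=w_kc_k$.

\begin{formal}[Formal version, third part]
For $0<\epsilon<\|b\|$ and sufficiently small $\eta$, gradient descent on $(a,v)$ for \eqref{eq:rpe} converges from every start in $B$. In the limit, $v$ is a multiple of $\theta$ and $a_k=0$ for $|k|>1$. For almost every start, the limit satisfies
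\[
\cE_i=\sum_k\big(\ip v\theta a_k-c_k\big)^2\le\epsilon^2\qquad\text{for all }i .
\]
Thus infinitesimal weight decay gives $\ip v\theta a_0=\alpha$, $\ip v\theta a_{\pm1}=\beta$ and zero test loss.
\end{formal}

An exceptional set of starts is unavoidable, since the origin is stationary.

\begin{proof}
\textbf{Nonzero stationary points generalize.} By \eqref{eq:rpe}, the equation $\nabla F=0$ reads
\begin{equation}\label{eq:stationary}
\Big(\epsilon+\sum_kw_ka_k^2\Big)v=\ip ba\,\theta,\qquad
\big(\epsilon+w_k\|v\|^2\big)a_k=b_k\ip v\theta .
\end{equation}
Hence $v=z\theta$ for some $z\in\R$, and $a_k=0$ whenever $c_k=0$. Pairing the first equation with $v$ and the second with $a$, and subtracting, gives $\|a\|^2=z^2$. Away from the origin we thus have $z\ne0$, and the second equation becomes $w_k(c_k-za_k)=\epsilon a_k/z$. By \eqref{eq:identity},
\[
\cE_i=\sum_{k:\,c_k\ne0}(za_k-c_k)^2\le\epsilon^2\|a\|^2/z^2=\epsilon^2 .
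\]

\noindent\textbf{The iterates converge.} At a nonzero stationary point, $z$ determines $a$, and $\|a\|^2=z^2$ says that $\sum_kb_k^2/(\epsilon+w_kz^2)^2=1$. The left side is strictly decreasing in $z^2$, so there are at most three stationary points in all. By \eqref{eq:descent}, the iterates are bounded, take steps tending to zero, and accumulate only at these points. They therefore converge to one of them.

\medskip
\noindent\textbf{The limit is almost never the origin.} The quadratic part of $F$ at the origin is $\epsilon\|a\|^2+\epsilon\|v\|^2-2\ip ba\ip\theta v$. It has the negative eigenvalue $\epsilon-\|b\|$ in the direction $e=(b/\|b\|,\theta)/\sqrt2$, and is positive definite on $e^\perp$. Let $G(\phi)=\phi-\eta\nabla F(\phi)$. For small $\eta$ there is $\delta>0$ such that the symmetric matrix $DG(0)$ is invertible, stretches $e$ by at least $1+2\delta$, and has norm at most $1-2\delta$ on $e^\perp$. Choose a ball $U$ about the origin on which $G-DG(0)$ is $\delta$-Lipschitz.

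Suppose that two points of $U$ differ by $se+f$, with $f\perp e$ and $\|f\|\le|s|$. The nonlinear part of $G$ contributes at most $2\delta|s|$ to the difference $s'e+f'$ of their images, so
\[
\|f'\|\le|s|\le|s'| .
\]
By induction, two orbits that stay in $U$ and start at distinct points of a line parallel to $e$ cannot both tend to $0$. Let $Z$ be the Borel set of points whose orbits stay in $U$ and tend to $0$. It meets each such line at most once, so it is null by Fubini's theorem. Every orbit tending to $0$ starts in $\bigcup_{m\ge0}G^{-m}(Z)$. This union is null as well: $\det DG$ is a nonzero polynomial, so $G$ is a local diffeomorphism off a null set, and preimages of null sets are null.
\end{proof}

\noindent\textit{Remark.} If the vectors $p_k$ are trained in place of $a_k=\ip{p_k}u$, then $(a,v)$ follows the same iteration, and the components of the $p_k$ orthogonal to $u$ feel only weight decay. Hence $p_k\to0$ for $|k|>1$, as in the informal statement of \cite{sphg}.

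\medskip
\noindent\textit{Remark.} The two-stage argument of \cite{sphg} can be read directly from \eqref{eq:rpe}. Each step multiplies the component of $v$ orthogonal to $\theta$ by $1-2\eta(\epsilon+\sum_kw_ka_k^2)$, so that component vanishes. If $v$ is then fixed at $\theta$, the objective splits into the quadratics $w_k(a_k-c_k)^2+\epsilon a_k^2$, and $a_k\to w_kc_k/(w_k+\epsilon)$ from every start. The convergence and saddle arguments above are needed only because we keep training $v$.

\end{document}
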